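# The exact logarithmic factors in robust error estimates for bang-bang control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a box-constrained Poisson control problem, regularized with Tikhonov parameter $\alpha$ and discretized variationally by linear finite elements on quasi-uniform meshes. The known robust error estimates contain the maximum norm error of the finite element method, including its logarithm. We determine how much of this logarithm is needed.

Assume that the control region is compactly contained in the domain, that the target is Hölder continuous near it, and that the control switches along an interior surface on which the gradient of the adjoint state does not vanish. Then the $L^2$-error of the state is $O(\alpha+h^2)$, and the $L^1$-error of the control is $O(\alpha+h^2|\log h|^{1/2})$.

The exponent $1/2$ is exact. Every problem on the unit square with a regular switching point at which state and target differ admits Cartesian triangulations on which no $\alpha\in[0,1]$ gives a better order. When both results apply, choosing $\alpha$ proportional to the maximum norm error is not order optimal on these meshes. Under the usual measure condition alone, an example shows that the full factor $|\log h|$ is needed for state, control, and adjoint state.

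**Keywords.** Bang-bang control, Tikhonov regularization, finite elements, lower bounds, parameter-choice rule.

**AMS classification.** 49M25, 65N15, 65N30

## 1 Introduction

This article concerns the accuracy of numerical approximations of the following problem: Minimize

$$\frac12\|Su-z\|_{L^2(\Omega)}^2 \tag{P}$$

over all $u\in L^2(D)$ with

$$u_a\le u\le u_b\quad\text{a.e. on }D. \tag{1.1}$$

Here $D\subset\Omega$ is the control region, and $S$ is the solution operator of the Poisson equation. Let $S_h$ be its approximation by linear finite elements, and let $\alpha\ge0$. The variational discretization [6] of the regularized problem is to minimize

$$\frac12\|S_hu-z\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(D)}^2 \tag{P$_{\alpha,h}$}$$

subject to (1.1).

We first recall what is known. Deckelnick and Hinze [4] treated $\alpha=0$ under a measure condition on the adjoint state. D. Wachsmuth [18] proved estimates that are robust as $\alpha\searrow0$. If the measure condition holds with exponent one, they bound the errors of state, control, and adjoint state by $C(\alpha+h^2+\delta_\infty(h))$, where $\delta_\infty(h)$ is the maximum norm error for the adjoint equation. This leads to the rule $\alpha=\delta_\infty(h)$. The a-priori bound for $\delta_\infty(h)$ contains a logarithm. In [18, Sections 5.3.2 and 5.4] it is dropped, with numerical justification, and the order $h^2$ is observed for all three errors. Later work improved the rates for other exponents and covered other equations [9, 16, 17]. To our knowledge, it has not been decided whether a logarithm really occurs in the control error, or whether $\delta_\infty(h)$ is the right size for $\alpha$.

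We answer both questions. With $\ell:=|\log h|$, the orders are as follows.

| | state in $L^2(\Omega)$ | control in $L^1(D)$ | adjoint in $L^\infty(D)$ |
|---|---|---|---|
| measure condition (Assumption 1) | $\alpha+h^2\ell$ | $\alpha+h^2\ell$ | $\alpha+h^2\ell$ |
| regular switching (Assumption 2) | $\alpha+h^2$ | $\alpha+h^2\ell^{1/2}$ | $\alpha+h^2\ell$ |

Both assumptions require $\overline D\subset\Omega$ and a target that is Hölder continuous near $\overline D$. Each entry is an upper bound on all quasi-uniform meshes in two and three dimensions. In two dimensions, each row is attained by one fixed problem on suitable meshes, for all small $\alpha$ simultaneously. The upper bounds in the first row and last column follow from known arguments. The other two upper bounds and the lower bounds are our contribution. The lower bound $h^2\ell^{1/2}$ is not tied to special data, and it also holds for $D=\Omega$, see Theorem 3.4.

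The three exponents in the second row have a common explanation. Each of about $\ell$ dyadic layers around the switching set contributes a term of size $h^2$ to the finite element error on that set. These terms can add up at a point, they are almost orthogonal in the mean, and they are summable when tested with a Hölder continuous function. The adjoint state, the control, and the state detect these three quantities, respectively. Square-root growth of this kind is familiar from Bloch functions [13].

It is classical that the logarithm is necessary for pointwise errors, see [5, 10] and the references there. As in [10], we read the finite element equations on special meshes as a difference scheme. Upper bounds with logarithms for errors on lower-dimensional sets appear in [1, 8, 12]. Our Lemma 2.2 is a quantitative version, including $\alpha>0$, of the differentiation of the signum function in [19], see also [2].

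### Notation

The positive constants $c$ and $C$ may depend on the problem data and on the regularity constants of the meshes, but not on $\alpha$, $h$, or the individual mesh. All statements are made for $h$ below a threshold independent of $\alpha$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $L^1(D)$.

### 1.1 Setting and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polytope, and let $D\subset\Omega$ be open. Let $z\in L^2(\Omega)$, and let $u_a<u_b$ be constants. Controls are extended by zero to $\Omega$.

For $f\in L^2(\Omega)$, the function $Sf\in H^2(\Omega)\cap H_0^1(\Omega)$ solves $-\Delta y=f$. Its Galerkin approximation in the space $V_h\subset H^1_0(\Omega)$ of continuous piecewise linear functions is $S_hf$. The meshes are shape regular and quasi-uniform. Both operators are self-adjoint, and the standard estimates read

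$$\|Sf\|_{C^{1/2}(\overline\Omega)}+\|S_hf\|_{L^\infty(\Omega)}+h^{-2}\|(S-S_h)f\|+h^{-1/2}\|(S-S_h)f\|_{L^\infty(\Omega)}\le C\|f\|. \tag{1.2}$$

By duality, $\|Sf\|\le C\|f\|_{L^1(\Omega)}$. We need two further published results.

**Proposition 1.1** (Schatz and Wahlbin [14]). *For open sets $U\Subset U'\Subset\Omega$ and $f\in L^2(\Omega)$,*

$$\begin{aligned}
\|(S-S_h)f\|_{L^\infty(U)}&\le C\ell\inf_{\varphi\in V_h}\|Sf-\varphi\|_{L^\infty(U')}+Ch^2\|f\|,\\
\|(S-S_h)f\|_{W^{1,\infty}(U)}&\le C\inf_{\varphi\in V_h}\|Sf-\varphi\|_{W^{1,\infty}(U')}+Ch^2\|f\|.
\end{aligned}$$

Taking $\varphi=0$ and using interior $W^{2,4}$-regularity gives $\|S_hf\|_{W^{1,\infty}(U)}\le C\|f\|_{L^4(\Omega)}$.

**Proposition 1.2** (square function estimate [3, 7]). *Let $\Gamma\subset\mathbb R^n$ be a compact $C^2$-hypersurface, and set $d:=\operatorname{dist}(\cdot,\Gamma)$. Let $N$ be the fundamental solution of $-\Delta$. For $\psi\in L^2(\Gamma)$, the single layer potential $\Psi(x):=\int_\Gamma N(x-\xi)\psi(\xi)\,d\xi$ satisfies*

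$$\int_{\mathbb R^n\setminus\Gamma}d\,|\nabla^2\Psi|^2\,dx\le C\|\psi\|_{L^2(\Gamma)}^2 .$$

### 1.2 Necessary optimality conditions

Let $u_0$ be the solution of (P), and let $u_{\alpha,h}$ be any solution of (P$_{\alpha,h}$). Set

$$y_0:=Su_0,\quad p_0:=S(y_0-z),\quad y_{\alpha,h}:=S_hu_{\alpha,h},\quad p_{\alpha,h}:=S_h(y_{\alpha,h}-z).$$

For $\alpha>0$ define $P_\alpha(q):=\operatorname{proj}_{[u_a,u_b]}(-q/\alpha)$. Let $P_0(q):=u_a$ for $q>0$ and $P_0(q):=u_b$ for $q<0$. The necessary and sufficient optimality conditions are $u_0=P_0(p_0)$ and $u_{\alpha,h}=P_\alpha(p_{\alpha,h})$ a.e. on $D$. In the unregularized case they impose nothing where the adjoint state vanishes.

We will use the abbreviations

$$g:=y_0-z,\quad e:=(S-S_h)g,\quad v:=u_{\alpha,h}-u_0,\quad w:=S^2v,\quad \eta:=\|y_{\alpha,h}-y_0\|.$$

Since the controls are bounded, (1.2) yields

$$\|y_{\alpha,h}-y_0-Sv\|\le Ch^2,\qquad \eta\le C(\|v\|_1+h^2), \tag{1.3}$$

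and

$$p_{\alpha,h}-p_0=-e+S_h(y_{\alpha,h}-y_0)=-e+w+r,\qquad \|r\|_{L^\infty(\Omega)}\le C(h^2+h^{1/2}\|Sv\|). \tag{1.4}$$

Suppose that $U\Subset\Omega$ is open and that $z$ is Hölder continuous near $\overline U$. Then $p_0$ is of class $C^2$ near $\overline U$, and Proposition 1.1 gives

$$\|e\|_{L^\infty(U)}\le Ch^2\ell,\qquad \|e\|_{W^{1,\infty}(U)}\le Ch,\qquad \|p_{\alpha,h}-p_0\|_{W^{1,\infty}(U)}\le C(h+\eta^{1/2}). \tag{1.5}$$

The last bound uses $\|y_{\alpha,h}-y_0\|_{L^4(\Omega)}\le C\eta^{1/2}$, which holds because the states are uniformly bounded.

### 1.3 The known robust estimate

**Assumption 1.** We have $\overline D\subset\Omega$, the target $z$ is Hölder continuous near $\overline D$, and $\operatorname{meas}\{x\in D:|p_0(x)|\le\epsilon\}\le C\epsilon$ for all $\epsilon>0$.

**Assumption 2.** We have $\overline D\subset\Omega$, and $z$ is Hölder continuous near $\overline D$. The set $\Gamma:=\{x\in\overline D:p_0(x)=0\}$ is a non-empty subset of $D$, and $\nabla p_0\ne0$ on $\Gamma$.

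Under Assumption 2, $\Gamma$ is a compact $C^2$-hypersurface without boundary, and Assumption 1 holds. The gradient condition is the usual way to verify the measure condition, cf. [4].

The next result is the estimate of [18] in our setting. We include the short proof, which follows [4, 16, 18].

**Proposition 1.3.** *Under Assumption 1, for all $\alpha\ge0$,*

$$\eta+\|v\|_1+\|p_{\alpha,h}-p_0\|_{L^\infty(D)}\le C(\alpha+h^2\ell).$$

*Proof.* For every $\epsilon>0$ we have $(p_0,v)=\int_D|p_0||v|\ge\epsilon(\|v\|_1-C\epsilon)$. Hence $(p_0,v)\ge c\|v\|_1^2$. Inserting (1.4) into the variational inequality $(\alpha u_{\alpha,h}+p_{\alpha,h},v)\le0$ gives

$$(p_0,v)+(y_{\alpha,h}-y_0,S_hv)\le(e-\alpha u_{\alpha,h},v).$$

Since $S_hv=y_{\alpha,h}-y_0+(S-S_h)u_0$, we obtain

$$c\|v\|_1^2+\tfrac12\eta^2\le C(\alpha+h^2\ell)\|v\|_1+Ch^4.$$

Young's inequality, (1.4), and (1.5) complete the proof. ∎

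## 2 Improved robust discretization error estimates

We first show that the finite element error is smaller on a hypersurface than the maximum norm estimate suggests.

**Lemma 2.1.** *Under Assumption 2,*

$$\|e\|_{L^2(\Gamma)}\le Ch^2\ell^{1/2},\qquad \Big|\int_\Gamma e\psi\,d\xi\Big|\le Ch^2\|\psi\|_{C^{1/2}(\Gamma)}\quad\text{for all }\psi\in C^{1/2}(\Gamma).$$

*Proof.* Let $U\Subset D$ be a tubular neighborhood of $\Gamma$ so thin that $\nabla^2d$ is bounded on $U\setminus\Gamma$. Fix $\chi\in C_c^\infty(U)$ with $\chi=1$ near $\Gamma$. Let $\psi\in L^2(\Gamma)$, and let $\Psi$ be its single layer potential.

With a non-negative radial mollifier $\omega_h$ supported in the ball of radius $h$, set

$$\Psi_h:=\omega_h*\Psi,\qquad F:=-\Delta\Psi_h=\omega_h*(\psi\delta_\Gamma).$$

The function $F$ is supported in $\{d\le h\}$. The Cauchy–Schwarz inequality gives $\|F\|\le Ch^{-1/2}\|\psi\|_{L^2(\Gamma)}$. Since $\|\nabla^2\Psi_h\|_{L^2(\mathbb R^n)}=\|F\|$, it follows that

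$$\int_{\{d\le h\}}|\nabla^2\Psi_h|\le C\|\psi\|_{L^2(\Gamma)}.$$

On $\{d>h\}$ we have $\Psi_h=\Psi$ by the mean value property. On the support of $\nabla\chi$ we have $|\Psi|+|\nabla\Psi|\le C\|\psi\|_{L^2(\Gamma)}$.

Put $\Phi:=\chi\Psi_h$, and let $\Pi_h$ be the Scott–Zhang operator [15]. Galerkin orthogonality and (1.5) imply

$$|(e,\Delta\Phi)|=|(\nabla e,\nabla(\Phi-\Pi_h\Phi))|\le Ch^2\|\nabla^2\Phi\|_{L^1(U)}.$$

Moreover,

$$|(e,F+\Delta\Phi)|\le C\|e\|\,\|\psi\|_{L^2(\Gamma)},\qquad \Big|(e,F)-\int_\Gamma e\psi\,d\xi\Big|\le h\|\nabla e\|_{L^\infty(U)}\|\psi\|_{L^1(\Gamma)}.$$

Together these bounds give

$$\Big|\int_\Gamma e\psi\,d\xi\Big|\le Ch^2\Big(\|\psi\|_{L^2(\Gamma)}+\int_{U\cap\{d>h\}}|\nabla^2\Psi|\Big). \tag{2.1}$$

We have $\int_{U\cap\{d>h\}}d^{-1}\le C\ell$. By the Cauchy–Schwarz inequality and Proposition 1.2, the last integral in (2.1) is at most $C\ell^{1/2}\|\psi\|_{L^2(\Gamma)}$. The choice $\psi=e|_\Gamma$ proves the first claim.

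For the second claim, let $\Psi^1$ be the potential of the density $1$. The function $W:=\frac12\chi d$ satisfies $\Delta W=\delta_\Gamma+b$, with $b$ bounded and compactly supported. Thus $\Psi^1=-W-N*b$, and $\nabla^2\Psi^1\in L^2(U\setminus\Gamma)$.

Let $\xi\in\Gamma$ be a point nearest to $x\in U\setminus\Gamma$. Then $|\zeta-\xi|\le2|\zeta-x|$ for all $\zeta\in\Gamma$. Hence

$$|\nabla^2\Psi(x)-\psi(\xi)\nabla^2\Psi^1(x)|\le C\|\psi\|_{C^{1/2}(\Gamma)}\int_\Gamma|x-\zeta|^{1/2-n}\,d\zeta\le C\|\psi\|_{C^{1/2}(\Gamma)}\,d(x)^{-1/2}.$$

As $d^{-1/2}$ is integrable on $U$, the claim follows from (2.1). ∎

Next we describe the control error along normals to the switching set. This argument is local and needs neither Assumption 1 nor Assumption 2.

Call a compact set $\Gamma'\subset D\cap\{p_0=0\}$ of positive surface measure a *regular piece* if $z$ is Hölder continuous near $\Gamma'$ and $\nabla p_0\neq0$ on $\Gamma'$. On such a piece set

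$$\nu:=\frac{\nabla p_0}{|\nabla p_0|},\qquad \mu:=\frac{u_b-u_a}{|\nabla p_0|},\qquad \bar u:=\frac{u_a+u_b}2,\qquad m:=\alpha+|p_{\alpha,h}|.$$

Fix an open set $U$ with $\Gamma'\subset U\Subset D$ for which (1.5) holds. For small $t_0>0$, the map $(\xi,t)\mapsto\xi+t\nu(\xi)$ is injective from $\Gamma'\times(-t_0,t_0)$ into $U$, with Jacobian $1+O(|t|)$. We call its image the *tube*, and write $v_\xi(t):=v(\xi+t\nu(\xi))$.

**Lemma 2.2.** *Let $\Gamma'$ be a regular piece, and let $t_0$ be sufficiently small. There is $\epsilon_0>0$ with the following property. If*

$$\epsilon:=\alpha+\|p_{\alpha,h}-p_0\|_{W^{1,\infty}(U)}\le\epsilon_0,$$

*then for almost all $\xi\in\Gamma'$ the function $v_\xi$ vanishes for $Cm(\xi)<|t|<t_0$, and*

$$\Big|\int_{-t_0}^{t_0} v_\xi\,dt+\mu(\xi)\big(p_{\alpha,h}(\xi)+\alpha\bar u\big)\Big|\le C\epsilon\, m(\xi),\qquad c\,m(\xi)\le\int_{-t_0}^{t_0}|v_\xi|\,dt\le C\,m(\xi).$$

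*Proof.* Fix $\xi$, and let

$$q(t):=p_{\alpha,h}(\xi+t\nu(\xi)),\qquad \beta:=|\nabla p_0(\xi)|,\qquad \tilde q(t):=q(0)+\beta t.$$

Then $|q'(t)-\beta|\le\epsilon+C|t|$ almost everywhere, so $q'\ge\beta/2$ for small $t_0$ and $\epsilon_0$. In particular, $q$ has at most one zero. Therefore $v_\xi=P_\alpha(q)-P_0(t)$ almost everywhere, also for $\alpha=0$.

For $|t|>Cm$, both $q$ and $\tilde q$ have the sign of $t$ and modulus greater than $\alpha\max(|u_a|,|u_b|)$. There we have $P_\alpha(q)=P_\alpha(\tilde q)=P_0(t)$.

For $|t|\le Cm$, we use $m\le\epsilon$ to get $|q-\tilde q|\le\lambda:=C\epsilon m$. Since $P_\alpha$ is non-increasing,

$$\int|P_\alpha(q)-P_\alpha(\tilde q)|\,dt\le\int_{\mathbb R}\big(P_\alpha(\tilde q-\lambda)-P_\alpha(\tilde q+\lambda)\big)\,dt=2\mu\lambda .$$

It remains to examine $\tilde v:=P_\alpha(\tilde q)-P_0(t)$. The transition of $P_\alpha$ from $u_b$ to $u_a$ is symmetric about the argument $-\alpha\bar u$. Thus

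$$\int\tilde v\,dt=-\mu\,(q(0)+\alpha\bar u).$$

Furthermore, $P_\alpha(\tilde q)$ lies in the middle half of $[u_a,u_b]$ on an interval of length $\alpha\mu/2$. This gives $\int|\tilde v|\,dt\ge c\alpha$. These two facts imply $\int|\tilde v|\,dt\ge cm$. All claims follow for small $\epsilon_0$. ∎

**Theorem 2.3.** *Let Assumption 2 be satisfied. Then for all $\alpha\ge0$,*

$$\begin{aligned}
\|y_0-y_{\alpha,h}\|_{L^2(\Omega)}&\le C(\alpha+h^2),\\
\|u_0-u_{\alpha,h}\|_{L^1(D)}&\le C(\alpha+h^2\ell^{1/2}),\\
\|p_0-p_{\alpha,h}\|_{L^\infty(D)}&\le C(\alpha+h^2\ell).
\end{aligned}$$

*Proof.* Proposition 1.3 gives the third estimate. It also gives the first two if $\alpha$ exceeds a fixed small $\alpha_0>0$.

Let $\alpha\le\alpha_0$, and set $\tau:=\alpha+h^2\ell$. By Proposition 1.3 and (1.5), Lemma 2.2 applies to $\Gamma'=\Gamma$, with $\epsilon\le C\tau^{1/2}$ and $m\le C\tau$. Outside the tube we have $|p_0|\ge c$ on $\overline D$, so $v=0$ there.

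Let $\phi\in C^{1/2}(\overline\Omega)$. We compute $(v,\phi)$ in normal coordinates, replacing $\phi$ by $\phi(\xi)$ and the Jacobian by $1$. Since $p_{\alpha,h}=w-e+r$ on $\Gamma$, Lemma 2.2 yields

$$\Big|(v,\phi)+\int_\Gamma\mu\,(w-e+r+\alpha\bar u)\,\phi\,d\xi\Big|\le C\tau^{3/2}\|\phi\|_{C^{1/2}(\overline\Omega)}. \tag{2.2}$$

Take $\phi=w$. Then $(v,w)=\|Sv\|^2$ and $\|w\|_{C^{1/2}(\overline\Omega)}\le C\|Sv\|$. The term $\int_\Gamma\mu w^2$ is non-negative and can be dropped. As $\mu\in C^1(\Gamma)$, the second estimate of Lemma 2.1 bounds $|\int_\Gamma e\mu w|$ by $Ch^2\|Sv\|$. Finally, (1.3), (1.4), and Proposition 1.3 give

$$\|r\|_{L^\infty(\Omega)}+\tau^{3/2}\le C(\alpha+h^2).$$

We arrive at $\|Sv\|^2\le C(\alpha+h^2)\|Sv\|$. Together with (1.3), this proves the estimate for the state.

For the control, Lemma 2.2 and (1.4) imply

$$\|v\|_1\le C\int_\Gamma m\,d\xi\le C\big(\alpha+\|e\|_{L^1(\Gamma)}+\eta\big).$$

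The first estimate of Lemma 2.1 completes the proof. ∎

## 3 Lower bounds

The last inequality can be reversed, on every mesh and for every open $D\subset\Omega$.

**Lemma 3.1.** *If $\Gamma'$ is a regular piece, then for all $\alpha\in[0,1]$,*

$$\alpha+\|e\|_{L^1(\Gamma')}\le C(\|v\|_1+h^2).$$

*Proof.* Suppose first that $\epsilon\le\epsilon_0$. Lemma 2.2 gives $\int_{\Gamma'}m\le C\|v\|_1$. By (1.4), $|e|\le|p_{\alpha,h}|+C\eta$ on $\Gamma'$. The claim follows from (1.3).

Now let $\epsilon>\epsilon_0$. Since the left-hand side is bounded, it suffices to show $\|v\|_1\ge c$. By (1.5), we have $\eta\ge c$ or $\alpha\ge\epsilon_0/2$. In the first case we use (1.3). In the second case, $u_{\alpha,h}$ is uniformly Lipschitz continuous along the normal segments, whereas $u_0$ jumps by $u_b-u_a$ on each of them. ∎

It remains to find meshes on which $e$ is large along the switching curve. From now on, let $\Omega=(0,1)^2$ and $h=2^{-k}$. Divide $\Omega$ into square cells $K$ of side $h$, and cut each cell along one diagonal. We write $s_K=1$ for the diagonal parallel to $(1,1)$, and $s_K=-1$ for the other one. Every sign pattern $s$ gives a conforming mesh of congruent right triangles.

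For a grid function $\phi$ and a closed square $Q$ made of cells, set

$$H_Q(\phi):=\phi_{NE}+\phi_{SW}-\phi_{NW}-\phi_{SE},$$

where the subscripts denote the corners of $Q$. Note that $H_Q=\sum_{K\subset Q}H_K$. Let $\phi^s$ be the piecewise linear interpolant for the pattern $s$. Let $\phi^0$ be the mean of the interpolants for $s\equiv1$ and $s\equiv-1$.

Let $b_K$ be the pyramid function on $K$ with value $1$ at the center, so that $\int b_K=h^2/3$. Finally, let $M$ be the five-point matrix with diagonal entries $4$. For an interior node $x$, let $G_x$ be the column of $M^{-1}$ belonging to $x$.

**Lemma 3.2.** *For every pattern $s$, every $f\in L^2(\Omega)$, and every interior node $x$,*

$$(S_hf)(x)=(f,G_x^0)+\frac14\sum_Ks_K\,H_K(G_x)\,(f,b_K). \tag{3.1}$$

*Let $\Sigma\subset\Omega$ be compact and $x\in\Sigma$. Then $G_x(x)=\frac{\ell}{2\pi}+O(1)$, and $G_x(y)=-\frac1{2\pi}\log|y-x|+O(1)$ for nodes $y\ne x$. If $Q\subset\Sigma$ has side $a$ and $x\notin Q$, then*

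$$H_Q(G_x)=\frac1\pi\int_Q\frac{(y_1-x_1)(y_2-x_2)}{|y-x|^4}\,dy+O\Big(\frac{h^2}{\operatorname{dist}(x,Q)^2}+a^2\Big). \tag{3.2}$$

*In particular, $|H_K(G_x)|\le Ch^2\operatorname{dist}(x,K)^{-2}$ for cells $K\subset\Sigma$ not containing $x$.*

*Proof.* For either diagonal, $\int_K|\nabla\phi^s|^2$ is half the sum of the squared differences of $\phi$ along the four sides of $K$. Thus the stiffness matrix is $M$ for every $s$, and $(S_hf)(x)=(f,G_x^s)$.

The two interpolants on $K$ agree on $\partial K$, and they differ by $H_K(\phi)/2$ at the center. Hence $\phi^s=\phi^0+\frac14\sum_Ks_KH_K(\phi)b_K$, which proves (3.1).

The potential kernel $A$ of the simple random walk on $\mathbb Z^2$ satisfies $A(0)=0$, and the five-point stencil maps it to $-4\delta_0$. It has the expansion

$$A(j)=\frac2\pi\log|j|+k_0+O(|j|^{-2})$$

with a constant $k_0$, see [11, Theorem 4.4.4]. Therefore

$$E(y):=-\tfrac14A\Big(\frac{y-x}h\Big)+\frac{\ell}{2\pi}+\frac{k_0}4=-\frac1{2\pi}\log|y-x|+O\Big(\frac{h^2}{|y-x|^2}\Big)\qquad(y\neq x).$$

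The difference $G_x-E$ is discrete harmonic, and it is bounded by the discrete maximum principle. The interior difference estimate for discrete harmonic functions [11, Theorem 6.3.8], applied twice, gives $|H_K(G_x-E)|\le Ch^2$ for $K\subset\Sigma$. Now (3.2) follows from $H_Q(\phi)=\int_Q\partial_1\partial_2\phi$ for smooth $\phi$. ∎

By (3.1), the discrete solution depends affinely on the signs. We choose them at random, but constant on squares whose size is comparable to their distance from the switching curve.

**Lemma 3.3.** *Let $x_0\in D$ be a point near which $z$ is Hölder continuous, with*

$$p_0(x_0)=0,\qquad\nabla p_0(x_0)\ne0,\qquad y_0(x_0)\ne z(x_0). \tag{3.3}$$

*Then there are a regular piece $\Gamma'$, independent of $h$, and for each small $h=2^{-k}$ a pattern $s$, such that*

$$\|e\|_{L^1(\Gamma')}\ge ch^2\ell^{1/2},\qquad|e(x_0)|\ge ch^2\ell .$$

*Proof.* **Step 1: the squares.** Let $B\Subset D$ be the disk with center $x_0$ and a small radius $\varrho$, to be fixed below. Set $\Gamma_B:=B\cap\{p_0=0\}$ and $\Gamma':=\{\xi\in\Gamma_B:|\xi-x_0|\le\varrho/4\}$.

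Choose $\theta\in\{2^{-1/2}(1,\pm1)\}$ with $|\theta\cdot\nu(x_0)|\ge2^{-1/2}$. For small $\varrho$, all chords of $\Gamma_B$ are almost orthogonal to $\nu(x_0)$. Hence

$$\operatorname{dist}(\xi+t\theta,\Gamma_B)\ge0.6\,t\qquad(\xi\in\Gamma',\ t>0).$$

Let $a_j:=4^{-j}$ and $J:=\{j:h^{1/2}\le a_j\le\varrho/20\}$. Then $|J|\ge c\ell$.

For $\xi\in\Gamma'$ and $j\in J$, let $Q_j(\xi)$ be a dyadic square of side $a_j$ containing $\xi+10a_j\theta$. It is a union of cells and lies in $B$. The distance of each of its points from $\Gamma_B$ is between $4a_j$ and $12a_j$. These ranges are disjoint for different $j$. Thus the distinct squares among the $Q_j(\xi)$ form a finite non-overlapping family $\mathcal W$, and none of them contains a cell meeting $\Gamma'$.

**Step 2: the contribution of one square.** Give all cells in $Q\in\mathcal W$ a common sign $s_Q$, and give all other cells the sign $1$. By (3.1),

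$$e(\xi)=\gamma_0(\xi)-\sum_{Q\in\mathcal W}s_Q\gamma_Q(\xi)\qquad(\xi\in\Gamma'). \tag{3.4}$$

Here $\gamma_0$ does not depend on the $s_Q$. At a node $x$ we have

$$\gamma_Q(x)=\frac14\sum_{K\subset Q}H_K(G_x)(g,b_K),$$

and $\gamma_Q(\xi)$ is obtained by linear interpolation on the fixed triangle containing $\xi$. For $Q$ of side $a_j$, Lemma 3.2 implies

$$|\gamma_Q(\xi)|\le Ch^2a_j^2\operatorname{dist}(\xi,Q)^{-2}. \tag{3.5}$$

Now let $Q=Q_j(\xi)$, and let $x$ be a vertex of the triangle containing $\xi$. Then $\sum_{K\subset Q}|H_K(G_x)|\le C$, so

$$\gamma_Q(x)=\frac{h^2}{12}\Big(g(x_0)H_Q(G_x)+O(\operatorname{osc}_Bg)\Big).$$

For $y\in Q$, both components of $y-x$ have modulus between $5a_j$ and $9a_j$, and they have the signs of the components of $\theta$. The integral in (3.2) therefore has a fixed sign, and its modulus is at least $25/162^2$. The remainder in (3.2) is $O(h+\varrho^2)$.

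The constants in these remainders do not depend on $\varrho$. Since $g$ is continuous at $x_0$ and $g(x_0)\ne0$, we can fix $\varrho$ so small that, for small $h$,

$$|\gamma_{Q_j(\xi)}(\xi)|\ge ch^2\qquad\text{for all }\xi\in\Gamma',\ j\in J. \tag{3.6}$$

**Step 3: random signs.** Let the $s_Q$ be independent and uniformly distributed on $\{\pm1\}$. The sum in (3.4) is then a symmetric random variable. By this symmetry, Khintchine's inequality, and (3.6),

$$\mathbb E|e(\xi)|\ge\mathbb E\Big|\sum_Qs_Q\gamma_Q(\xi)\Big|\ge c\Big(\sum_Q\gamma_Q(\xi)^2\Big)^{1/2}\ge ch^2|J|^{1/2}.$$

Integration over $\Gamma'$ shows that some choice of signs satisfies $\|e\|_{L^1(\Gamma')}\ge ch^2\ell^{1/2}$.

**Step 4: a peak at $x_0$.** We now reset the signs on the squares $Q_j(x_0)$, $j\in J$. Choose them so that, at $\xi=x_0$, each of their terms in (3.4) has the same sign as the sum of all remaining terms. Then (3.6) gives $|e(x_0)|\ge ch^2|J|$.

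For $\xi\in\Gamma'$ we have $\operatorname{dist}(\xi,Q_j(x_0))\ge c(a_j+|\xi-x_0|)$. By (3.5), $\|\gamma_{Q_j(x_0)}\|_{L^1(\Gamma')}\le Ch^2a_j$. The reset thus changes $\|e\|_{L^1(\Gamma')}$ by at most $Ch^2$, and the bound from Step 3 persists. ∎

**Theorem 3.4.** *Let $\Omega=(0,1)^2$, and let $D\subset\Omega$ be open, possibly $D=\Omega$. Suppose that (3.3) holds at one point $x_0\in D$ near which $z$ is Hölder continuous. Then for every small $h=2^{-k}$ there is a choice of diagonals such that*

$$\|u_0-u_{\alpha,h}\|_{L^1(D)}\ge c(\alpha+h^2\ell^{1/2})\qquad\text{for all }\alpha\in[0,1].$$

*Proof.* Take the meshes of Lemma 3.3. Lemma 3.1 gives $\alpha+ch^2\ell^{1/2}\le C(\|v\|_1+h^2)$, and the term $Ch^2$ is absorbed for small $h$. ∎

If the bounds are not symmetric, the same meshes also attain the other two estimates.

**Corollary 3.5.** *In the situation of Theorem 3.4, let Assumption 2 hold, and let $u_a+u_b\ne0$. There is $\alpha_0>0$ such that, on the meshes of Lemma 3.3, all three inequalities of Theorem 2.3 can be reversed for $\alpha\in[0,\alpha_0]$, with $c$ in place of $C$.*

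*Proof.* The control is covered by Theorem 3.4.

For the state, pick a disk in $D$ on which $u_0$ is a non-zero constant. For each triangle $T$ in this disk, choose $0\le\beta_T\in C_c^\infty(\operatorname{int}T)$ with $\int\beta_T\ge c|T|$ and $|\Delta\beta_T|\le Ch^{-2}$. Let $\beta$ be their sum. Since $(y_{\alpha,h},\Delta\beta)=0$,

$$c\le|(u_0,\beta)|=|(y_0-y_{\alpha,h},\Delta\beta)|\le Ch^{-2}\eta .$$

Next, take $\phi=1$ in (2.2). If $\chi\in C_c^\infty(\Omega)$ equals $1$ on $D$, then $|(v,1)|=|(Sv,\Delta\chi)|\le C\|Sv\|$. Using Lemma 2.1, (1.3), and (1.4), we obtain

$$\alpha|\bar u|\le C(\eta+h^2+\alpha^{3/2}).$$

For small $\alpha_0$, these two bounds prove $\eta\ge c(\alpha+h^2)$.

For the adjoint state, (1.4) and Theorem 2.3 give

$$|(p_{\alpha,h}-p_0)(x_0)|\ge ch^2\ell-C(\alpha+h^2).$$

This is the claim if $\alpha\le c_1h^2\ell$ with a suitable $c_1>0$.

If $\alpha>c_1h^2\ell$, then $\|Sv\|\ge c\alpha$, while $\|v\|_1+\|w\|_{C^{1/2}(\overline\Omega)}\le C\alpha$. From $\|Sv\|^2=(v,w)$ we find a point in the tube with $|w|\ge c\alpha$. By Hölder continuity, such a bound holds on a disk of fixed radius in $D$. Now (1.4) yields

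$$\|p_{\alpha,h}-p_0\|_{L^2(D)}\ge c\alpha-C(h^2+h^{1/2}\alpha)\ge c\alpha .\qquad∎$$

**Remark 3.6.** The proofs of Lemmas 2.1 and 3.3 do not use that the surface is a level set. Thus $h^2|\log h|^{1/2}$ is also the exact worst-case order of the Ritz projection error in $L^1$ and $L^2$ on a smooth closed curve inside the unit square, for smooth functions and quasi-uniform meshes.

## 4 A-priori regularization parameter choice

Under Assumption 2, the choice $\alpha=O(h^2)$ attains all three rates of Theorem 2.3 for $\alpha=0$. We compare it with the rule of [18].

There, $\delta_\infty(h)$ must bound $\|(S-S_h)(y-z)\|_{L^\infty(D)}$ for $y=y_{0,h}$ in the a-posteriori version, and for $y=y_0$ in the a-priori version. We call $\delta_\infty$ admissible if it tends to zero and has one of these two properties.

**Theorem 4.1.** *Let $\Omega=(0,1)^2$, let Assumption 2 hold, and let $y_0\ne z$ somewhere on $\Gamma$. Use the meshes of Lemma 3.3, and let $\alpha(h)\to0$.*

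1. *The control error has its best possible order $h^2\ell^{1/2}$ if and only if $\alpha(h)=O(h^2\ell^{1/2})$.*
2. *If $u_a+u_b\neq0$, the state error has its best possible order $h^2$ if and only if $\alpha(h)=O(h^2)$.*
3. *For every admissible $\delta_\infty$, the rule $\alpha(h)=\delta_\infty(h)$ gives a control error of at least $ch^2\ell$. If $u_a+u_b\ne0$, the same holds for the state error.*

*Proof.* The first two claims follow from Theorems 2.3 and 3.4 and Corollary 3.5. By (1.2) and Theorem 2.3,

$$\|(S-S_h)(y_{0,h}-y_0)\|_{L^\infty(\Omega)}\le Ch^{5/2}.$$

Hence $\delta_\infty(h)\ge|e(x_0)|-Ch^{5/2}\ge ch^2\ell$ in both versions. The third claim follows from Theorem 3.4 and Corollary 3.5. ∎

For regular switching, it is therefore correct to omit the logarithm from the parameter, as was done in the experiments of [18]. On these meshes it is even necessary for the optimal order. The logarithm cannot, however, be omitted from the control error.

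This does not conflict with the computations in [18]. In that example $D=\Omega$, the zero set of $p_0$ contains saddle points, and $\Delta p_0$ vanishes on it. Neither Theorem 2.3 nor Theorem 3.4 applies.

## 5 Application to two elliptic optimal control problems

Let $\Omega=(0,1)^2$ and $x^*=(\frac12,\frac12)$. Let $D$ be the disk of radius $1/4$ about $x^*$, and let $u_a=-1$, $u_b=2$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline D$. For $R\in[0,1/4)$ define

$$p_0:=\chi\,(|x-x^*|^2-R^2),\qquad u_0:=P_0(p_0)\ \text{ on }D,\qquad z:=Su_0+\Delta p_0 .$$

Then $S(Su_0-z)=p_0$, so $u_0$ solves (P). The target is Hölder continuous, and $g=-4$ on $D$.

### 5.1 A switching circle

For $R=1/8$, Assumption 2 holds, and (3.3) is satisfied at every point of the circle $\Gamma$. By Corollary 3.5, this problem attains the second row of the table in Section 1.

### 5.2 A touching point

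For $R=0$, Assumption 1 holds, since $\operatorname{meas}\{x\in D:|p_0|\le\epsilon\}\le\pi\epsilon$. The gradient condition fails at $x^*$.

We use the pattern $s_K=\operatorname{sign}((x_1-\frac12)(x_2-\frac12))$ for $x$ in the interior of $K$. These meshes are the uniform refinements of eight triangles meeting at $x^*$. They are of the classical type used for pointwise lower bounds, cf. [5, 10].

**Theorem 5.1.** *For $R=0$ and these meshes, each of*

$$\|y_0-y_{\alpha,h}\|_{L^2(\Omega)},\qquad\|u_0-u_{\alpha,h}\|_{L^1(D)},\qquad\|p_0-p_{\alpha,h}\|_{L^\infty(D)}$$

*lies between $c(\alpha+h^2\ell)$ and $C(\alpha+h^2\ell)$ for all $\alpha\in[0,1]$.*

*Proof.* Proposition 1.3 gives the upper bounds. For the lower bounds, we first evaluate (3.1) with $f=g$ at $x^*$.

For $s\equiv\pm1$, the hat functions are point symmetric and have integral $h^2$. The load at a node $x$ is then $h^2g(x)+O(h^4)$, and so is $(Mp_0)(x)$. The discrete maximum principle gives $(g,G^0_{x^*})=p_0(x^*)+O(h^2)=O(h^2)$.

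On the cells in $[\frac38,\frac58]^2$ we have $(g,b_K)=-4h^2/3$. Telescoping over the four quadrants of this square yields

$$\sum_Ks_KH_K(G_{x^*})=4G_{x^*}(x^*)+O(1)=\frac2\pi\ell+O(1).$$

The other cells meeting the support of $g$ contribute $O(h^2)$ to (3.1), by Lemma 3.2. Therefore

$$e(x^*)=\frac2{3\pi}h^2\ell+O(h^2).$$

Since $2/(3\pi)>1/5$, the estimates (1.3)–(1.5) imply

$$p_{\alpha,h}(x)\le2|x-x^*|^2-\tfrac15h^2\ell+C_1\|v\|_1\qquad(x\in D)$$

with a constant $C_1$.

Let $\tau:=\alpha+h^2\ell$, and suppose that $C_1\|v\|_1<\tau/10$. Then $p_{\alpha,h}<\alpha/2$ on the disk $\{|x-x^*|^2\le\tau/40\}\subset D$. On this disk $u_{\alpha,h}\ge-1/2$, while $u_0=-1$. Thus $\|v\|_1\ge c\tau$ in any case.

Finally, $v\ge0$, and the Green function of $\Omega$ has a positive lower bound on $D\times D$. Hence $Sv\ge c\|v\|_1$ and $w\ge c\|v\|_1$ on $D$. By (1.3) and (1.4), both $\eta$ and $\|p_{\alpha,h}-p_0\|_{L^2(D)}$ are at least $c\|v\|_1-Ch^2$. This proves the remaining bounds. ∎

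Under the measure condition with exponent one, the estimates of [18, Theorem 3.1] thus cannot be improved, not even by a power of the logarithm.

## 6 Conclusion

For an interior control region and a Hölder continuous target, we have determined the exact worst-case orders in two dimensions. Under the measure condition, all three errors carry the full logarithm. For regular switching, the state, the control, and the adjoint state carry its powers $0$, $1/2$, and $1$, and the choice $\alpha\sim h^2$ attains all three orders. We have not proved lower bounds in three dimensions. The improved upper bounds are not established for $D=\Omega$ or for merely bounded targets.
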